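\documentclass[10pt]{article}
\usepackage[paper=letterpaper,centering,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{case}{Case}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\oW}{\overline{W}}

\title{Finite-memory control of parallel non-observable queues:\\ optimal delay and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher routes a Poisson stream of rate $\lambda k$ to first-come-first-served queues that it cannot observe, $k$ of each of finitely many types. It may see an estimate of each job's size. The service time is this estimate times an independent factor, and both have finite variance. We study the least mean waiting time, as $k\to\infty$, over all randomized dispatchers with $M$ memory states. If $M/k\to0$, memory is of no use: the optimum is that of memoryless routing and is the value of a convex program over M/GI/1 queues. If $M/k\to\infty$, the optimum is that of unlimited memory and is the value of the same program over D/GI/1 queues. For identical queues and exactly known sizes the second value is zero, and we find how much memory it takes to reach it. When sizes are unbounded, the condition $M/k\to\infty$ is necessary and sufficient. When they have a bounded density on a compact subinterval of $(0,\infty)$, the requirement is $\log_2k+\Theta(1/(1-\rho))$ bits, where the load $\rho$ tends to one after $k\to\infty$.
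\end{abstract}

\section{Introduction}

A dispatcher that gets no feedback from its servers can base a routing decision on two things only: the job in hand, and what it remembers of earlier jobs. The literature on parallel non-observable queues deals mostly with two kinds of policy.
\begin{itemize}
\item \emph{Memoryless} policies treat each job on its own. They include probabilistic routing and, when sizes are visible, size-interval assignment \cite{HCM,FMR,AD}. With Poisson arrivals, each queue is then an M/GI/1 queue.
\item \emph{Sequential} policies use the past to space out the arrivals to each queue. They include round-robin \cite{LR} and balanced sequences \cite{Hajek85}.
\end{itemize}
The loss incurred by the first kind relative to the second is called the price of forgetting in \cite{AG}.

Our starting point is the work of Anselmi, Gaujal and Nesti \cite{AGN}. They replicate each type of queue $k$ times and fix the share of jobs given to each type. They show that certain policies with period proportional to $k$ attain the D/GI/1 lower bound as $k\to\infty$. A heavy-traffic counterpart is given in \cite{A17}. For known job sizes, Anselmi \cite{A20} obtains vanishing waiting times by running a separate round-robin for each size interval. This requires one pointer per interval, so about $d\log_2k$ bits for $d$ intervals served by order $k$ queues each.

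These results describe what particular uses of memory achieve. They do not say what the best dispatcher achieves with a given amount of memory. Gamarnik, Tsitsiklis and Zubeldia \cite{GTZ18,GTZ20} study memory as a resource for load balancing. They prove that with $O(\log k)$ bits and $O(1)$ messages per job, the delay of every \emph{symmetric} policy stays bounded away from zero, even if sizes are known. As they point out, round-robin and size-interval assignment in their usual forms are not symmetric. Their theorem therefore leaves out the policies that matter most for non-observable queues.

\subsection{Contribution}

We let the dispatcher be an arbitrary randomized automaton with $M$ states. We work in the scaling of \cite{AGN}, with Poisson arrivals, and allow the dispatcher to see a size estimate that is correct up to an independent multiplicative factor.

Theorems \ref{th:below} and \ref{th:above} give the exact limit of the optimal mean waiting time outside the window $M\asymp k$. If $M/k\to0$, no automaton improves on the best memoryless policy. If $M/k\to\infty$, an automaton matches the best policy with unlimited memory, even one that knows all future arrival times and estimates. The whole benefit of memory is thus obtained at $\log_2k$ bits, up to an additive term that may diverge arbitrarily slowly. In particular, the periodic policies of \cite{AGN} use the least possible order of states: with $o(k)$ states, none of their asymptotic advantage over probabilistic routing survives.

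Theorems \ref{th:unbounded} and \ref{th:bounded} look inside the window, for identical queues and known sizes. They show that $O(k)$ states can make the waiting time vanish if and only if sizes are bounded. For sizes with a bounded density on a compact subinterval of $(0,\infty)$, the number of bits needed beyond $\log_2k$ has exact order $1/(1-\rho)$ as the load $\rho$ tends to one. The policies involved exchange no messages, so the symmetry assumption of \cite{GTZ20} is essential even at message rate zero.

Three ideas are used. Below the threshold, we erase the loops from the trajectory of the automaton. Almost all jobs then belong to short loops, and these form a conditionally Poisson process, which cannot be better for a queue than Poisson arrivals. Above the threshold, we drive all round-robin pointers from a single counter. Inside the window, we show that a dispatcher with little waiting and little idleness must store both its position in a cycle of order $k$ jobs and the approximate sizes of order $1/(1-\rho)$ recent jobs.

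Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} lists what remains open.

\section{Parallel queueing model}\label{sec:model}

There are $R$ types of queues and $k$ queues of each type. Each queue has one server and an infinite buffer, serves in order of arrival, and is initially empty. Job $n$ reaches the dispatcher at time $t_n=T_1+\dots+T_n$, where the $T_n$ are i.i.d.\ exponential with rate $\lambda k$. It is sent at once to a queue $I_n$.

Job $n$ carries an \emph{estimate} $Y_n$. Its service time at a queue of type $r$ is $Y_nZ_{n,r}$. The $Y_n$ are i.i.d.\ copies of $Y>0$, and for each $r$ the \emph{factors} $Z_{n,r}$ are i.i.d.\ copies of $Z_r>0$. These sequences are independent of one another and of the arrival times. Throughout the paper,
\[
\E Y=1,\qquad \E Z_r=\mu_r^{-1},\qquad \E Y^2<\infty,\qquad \E Z_r^2<\infty,\qquad 0<\lambda<\sum_r\mu_r .
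\]
Two instances are of special interest.
\begin{case}[No size information]\label{c:blind}
$Y\equiv1$. This is the model of \cite{AGN} with Poisson arrivals.
\end{case}
\begin{case}[Known sizes, identical queues]\label{c:known}
$R=1$ and $Z_1\equiv1$. The load is $\rho=\lambda<1$.
\end{case}

A \emph{policy} $\pi$ is a random sequence $(I_n)$ such that $(T_n,Y_n,I_n)_{n\ge1}$ is independent of the factors. It is an \emph{$M$-state policy} if there are a fixed initial state $X_0$ and a measurable map $\varphi$ such that
\begin{equation}\label{eq:automaton}
(I_n,X_n)=\varphi(X_{n-1},T_n,Y_n,U_n),\qquad X_n\in\{1,\dots,M\}.
\end{equation}
Here the $U_n$ are i.i.d.\ uniform on $[0,1]$ and independent of all the other primitives. Such a policy uses $\log_2M$ bits. Let $W_n$ be the time that job $n$ waits before service, and set
\[
\oW(\pi)=\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\E W_j .
\]
We write $w(k,M)$ for the infimum of $\oW(\pi)$ over $M$-state policies, and $w(k,\infty)$ for the infimum over all policies.

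\subsection{Discussion}

\begin{itemize}
\item As in \cite{GTZ20}, only the information kept between arrivals is counted. The map $\varphi$ may depend on $k$ and on all the distributions. No symmetry, irreducibility or mixing condition is imposed.
\item Probabilistic routing and size-interval assignment have $M=1$. A policy of period $M$, randomized or not, is an $M$-state policy.
\item A general policy may look at future arrival times and estimates. Its only restriction is that it learns nothing about the factors.
\item Independence of the estimate and the factor is a real assumption. It holds automatically in Cases \ref{c:blind} and \ref{c:known}.
\end{itemize}

\section{Main results}\label{sec:main}

\begin{problem}
Given memory sizes $(M_k)$, determine the limit of $w(k,M_k)$ as $k\to\infty$.
\end{problem}

\subsection{Two convex programs}

Let $\Phi^{\sD}$ be the lattice $\mathbb{Z}$ shifted by a uniform variable, and let $\Phi^{\sP}$ be a unit-rate Poisson process on $\mathbb{R}$. Fix $r$ and $\bullet\in\{\sD,\sP\}$, and mark the points $v$ of $\Phi^\bullet$ with i.i.d.\ copies $Z_v$ of $Z_r$. Write $\E^0$ for the Palm expectation, under which there is a point at $0$. For $x\ge0$, put
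\begin{equation}\label{eq:L}
L_r^\bullet(x)=\E^0\sup_{\sigma\in\Phi^\bullet,\ \sigma\le0}\Big(\sigma+x\sum_{v\in\Phi^\bullet\cap[\sigma,0)}Z_v\Big).
\end{equation}
For $0<x<\mu_r$, a change of time scale shows that $L_r^\bullet(x)/x$ is the stationary mean waiting time of the D/GI/1 or M/GI/1 queue with arrival rate $x$ and service time $Z_r$. In particular,
\[
L_r^{\sP}(x)=\frac{x^2\,\E Z_r^2}{2(1-x/\mu_r)} .
\]
The function $L_r^\bullet$ is convex and nondecreasing, and is infinite for $x>\mu_r$. Define
\begin{equation}\label{eq:w}
w^\bullet=\frac1\lambda\min\Big\{\sum_rL_r^\bullet(x_r):\ x_r\ge0,\ \sum_rx_r=\lambda\Big\}.
\end{equation}
Neither value depends on the law of $Y$. Kingman's bound, recalled in \eqref{eq:kingman}, gives $w^{\sD}<w^{\sP}$. For example, one type of queue with unit-mean exponential factors at load $1/2$ has $w^{\sP}=1$ and $w^{\sD}\approx0.255$.

\subsection{Optimal delay below and above the threshold}

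\begin{theorem}\label{th:below}
If $M_k\ge1$ and $M_k/k\to0$, then
\[
\lim_{k\to\infty}w(k,M_k)=\lim_{k\to\infty}w(k,1)=w^{\sP}.
\]
\end{theorem}

\begin{theorem}\label{th:above}
For every $k$, $w(k,\infty)\ge w^{\sD}$. If $M_k/k\to\infty$, then
\[
\lim_{k\to\infty}w(k,M_k)=\lim_{k\to\infty}w(k,\infty)=w^{\sD}.
\]
\end{theorem}

In Case \ref{c:blind}, Theorem \ref{th:above} is essentially the result of \cite{AGN} optimized over the routing proportions, and Theorem \ref{th:below} supplies a converse to it.

\subsection{Memory needed for zero waiting}

In Case \ref{c:known}, the two values are $w^{\sP}=\rho/(2(1-\rho))$ and $w^{\sD}=0$. The next results say when zero is reached.

\begin{theorem}\label{th:unbounded}
Let Case \ref{c:known} hold and let $Y$ be unbounded. Then $w(k,M_k)\to0$ if and only if $M_k/k\to\infty$.
\end{theorem}

\begin{theorem}\label{th:bounded}
Let Case \ref{c:known} hold and let $Y\le y_1<\infty$.
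\begin{itemize}
\item[i)] If $\log_2M_k\ge\log_2k+840\,y_1/(1-\rho)$ for all $k$, then $w(k,M_k)\to0$.
\item[ii)] Assume also that $Y\ge y_0>0$ and that $Y$ has a density bounded by $f$. There are $c,\varepsilon_0>0$, depending only on $y_0,y_1,f$, such that if $1-\rho\le\varepsilon\le\varepsilon_0$, then for all sufficiently large $k$,
\[
\log_2M\le\log_2k+\frac c\varepsilon\quad\Longrightarrow\quad w(k,M)\ge\varepsilon .
\]
\end{itemize}
\end{theorem}

Taking $\varepsilon=1-\rho$ shows that, under the hypotheses of part ii), vanishing waiting time costs $\log_2k+\Theta(1/(1-\rho))$ bits. We have not optimized the constants.

\section{Proofs}\label{sec:proofs}

We first collect some tools. In an initially empty queue with arrival times $s_j$ and service times $S_j$, job $j$ waits
\begin{equation}\label{eq:lindley}
\max_{h\le j}\Big(\sum_{h\le l<j}S_l-(s_j-s_h)\Big).
\end{equation}
This is convex and nondecreasing in the service times, and does not increase when other jobs are deleted. Kingman's bound \cite{Kingman} states that if the $\xi_j$ are i.i.d.\ with negative mean and finite variance, then
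\begin{equation}\label{eq:kingman}
\E\sup_{n\ge0}\sum_{j=1}^n\xi_j\le\frac{\Var\xi_1}{2|\E\xi_1|}.
\end{equation}

\begin{fact}\label{f:interior}
The minimum in \eqref{eq:w} is approached by vectors with $0<x_r<\mu_r$ for all $r$.
\end{fact}
\begin{proof}
A minimizer has $x_r\le\mu_r$. Mix it with the vector $(\lambda\mu_r/\sum_{r'}\mu_{r'})_r$, at which the objective is finite, and use convexity.
\end{proof}

\begin{fact}\label{f:classes}
For every $\kappa>0$, the range of $Y$ can be split into finitely many classes whose probabilities $p_j>0$, conditional means $m_j$ and conditional variances $v_j$ satisfy $\sum_jp_jv_j/m_j\le\kappa$.
\end{fact}
\begin{proof}
Split $(0,\bar y]$ into intervals of length at most $h$, add the class $(\bar y,\infty)$, and ignore null classes. A bounded class has $v_j/m_j\le h$, and the last class has $p_jv_j/m_j\le\E Y^2/\bar y$.
\end{proof}

For an integer $K\ge1$, define $L_{r,K}^\bullet$ by restricting the supremum in \eqref{eq:L} to $\sigma\ge-K$. These functions are nonnegative, nondecreasing and Lipschitz, and they increase to $L_r^\bullet$. The function
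\[
\Psi_K^\bullet(s)=\min\Big\{\sum_rL_{r,K}^\bullet(x_r):\ x_r\ge0,\ \sum_rx_r=s\Big\}
\]
is therefore continuous and nondecreasing. Moreover,
\begin{equation}\label{eq:psi}
\Psi_K^\bullet(\lambda)\uparrow\lambda w^\bullet\qquad(K\to\infty).
\end{equation}
Indeed, a limit point $x$ of the minimizers satisfies $\lim_K\Psi_K^\bullet(\lambda)\ge\sum_rL_{r,K'}^\bullet(x_r)$ for every $K'$.

The next lemma is a form of the averaging over time shifts that underlies the optimality of deterministic arrivals \cite{Hajek83} and the comparison of Cox with Poisson input \cite{Rolski}. We average job sizes together with arrival times.

\begin{lemma}\label{lm:average}
Fix $r$, $\bullet$, $K$ and $x\ge0$. There are $a,b\ge0$ with $ax-b=L_{r,K}^\bullet(x)$ and the following property. Let $y:[0,H]\to[0,\bar y]$ be measurable and let $t:[0,H]\to[0,\tau]$ be nondecreasing. Feed an empty queue with one job for each $u\in\Phi^\bullet\cap[0,H]$, in the order of $u$, arriving at time $t(u)$ with service time $y(u)Z_u$. Then the expected sum of the waiting times is at least
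\[
a\int_0^Hy(u)\,du-b\tau-K^2\bar y/\mu_r .
\]
\end{lemma}
\begin{proof}
Extend $y$ by zero outside $[0,H]$, and $t$ by its values at the endpoints. For $u\in\Phi^\bullet$, let $\sigma(u)$ be the smallest maximizer of $\sigma+x\sum_{v\in[\sigma,u)}Z_v$ over $\sigma\in\Phi^\bullet\cap[u-K,u]$, where sums are over points of $\Phi^\bullet$. Put
\[
a=\E^0\sum_{v\in[\sigma(0),0)}Z_v,\qquad b=\E^0|\sigma(0)|,\qquad
V_u=\sum_{v\in[\sigma(u),u)}y(v)Z_v-\big(t(u)-t(\sigma(u))\big).
\]
Then $ax-b=L_{r,K}^\bullet(x)$. Since $\int_{\mathbb R}(t(u)-t(u-s))\,du=s\,(t(H)-t(0))$ for $s\ge0$, Campbell's formula gives
\[
\E\sum_{u\in\Phi^\bullet}V_u=a\int_0^Hy(u)\,du-b\,(t(H)-t(0)).
\]
By \eqref{eq:lindley}, the job at $u\in[0,H]$ waits at least $V_u$. For $u<0$ and $u>H+K$, we have $V_u=0$. For $u\in(H,H+K]$, we have $V_u\le\bar y\sum_{v\in(H-K,H]}Z_v$, so these points contribute at most $K^2\bar y/\mu_r$ in expectation.
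\end{proof}

We shall apply the lemma to all queues at once. Suppose that, conditionally on some $\sigma$-field, each queue $i$ is fed as in the lemma by functions $y_i,t_i$, with a common bound $\tau$ satisfying $\E\tau\le\bar\tau$. For the queues of type $r$, choose $x=(k\bar\tau)^{-1}\sum_{i\text{ of type }r}\E\int y_i$. Summing, the expected total waiting time is at least
\begin{equation}\label{eq:sum}
k\bar\tau\,\Psi_K^\bullet\Big(\frac1{k\bar\tau}\sum_i\E\int y_i\Big)-kK^2\bar y\sum_r\mu_r^{-1}.
\end{equation}

Finally, for an $M$-state policy we call $(T_n,Y_n,I_n,X_n)$ the $n$-th \emph{step}, and $T_n$ its duration. Given the earlier steps, its law depends only on $X_{n-1}$.

\subsection{Proof of Theorem \ref{th:below}}

\emph{Upper bound.} We use size-interval assignment. Take $x$ as in Fact \ref{f:interior} and classes as in Fact \ref{f:classes}. Reserve $\lfloor kp_jm_j\rfloor$ queues of each type for class $j$, which is possible because $\sum_jp_jm_j=1$. Give each job type $r$ with probability $x_r/\lambda$, and send it to a uniformly chosen queue reserved for its type and class. Each such queue is an M/GI/1 queue whose arrival rate tends to $x_r/m_j$. By the Pollaczek--Khinchine formula, the cost of this one-state policy tends to
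\[
\frac1\lambda\sum_rL_r^{\sP}(x_r)\sum_jp_j\Big(m_j+\frac{v_j}{m_j}\Big)\le\frac{1+\kappa}\lambda\sum_rL_r^{\sP}(x_r).
\]
Hence $\limsup_kw(k,1)\le w^{\sP}$.

\medskip
\emph{Lower bound.} Fix an $M$-state policy $\pi$. Put $\ell=\sqrt{Mk}$ and $z=\ell/(1+\ell)$. Independently of the system, cut the steps into consecutive \emph{blocks} whose lengths are i.i.d.\ copies of $\Gamma$, where $\Pr(\Gamma=n)=(1-z)z^n$ for $n\ge0$. Thus $\E\Gamma=\ell$ and $\E\Gamma^2=\ell+2\ell^2$. We consider the first $B$ blocks.

The following lemma comes from the last-exit decomposition used for loop-erased walks; see \cite[Chapter 9]{LL}.

\begin{lemma}\label{lm:loops}
On an extension of the probability space, there are a $\sigma$-field $\G$ and a $\G$-measurable interval $[0,\Theta]$ with the following properties. Each block is partitioned into single \emph{spine steps} and runs of consecutive steps called \emph{excursions}. These pieces have distinct \emph{positions} in $[0,\Theta]$, in chronological order. Furthermore:
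\begin{itemize}
\item[i)] Each block has fewer than $M$ spine steps. These steps and their positions are $\G$-measurable.
\item[ii)] Given $\G$, the pairs (position, excursion) form a Poisson process with intensity $ds\,q_s(de)$, where $q_s$ gives mass at most $z^n$ to excursions of $n$ steps.
\end{itemize}
\end{lemma}
\begin{proof}
Consider a block that starts in state $x_0$. Up to its last visit to $x_0$, it is a possibly empty list of excursions from $x_0$, that is, of paths stopped at their first return to $x_0$. If the block continues, its next step leads to a state $x_1\ne x_0$, and we call this a spine step. Repeat from $x_1$. This produces distinct states $x_0,\dots,x_h$, so $h<M$. It also produces, for each $j$, a list of excursions from $x_j$ that avoid $x_0,\dots,x_{j-1}$. Conversely, any such spine and lists form exactly one block.

The law of a block is $1-z$ times a product with one factor per step, namely $z$ times the transition kernel. Let $q_j$ be the corresponding product measure on the excursions allowed at $x_j$. Its total mass satisfies $|q_j|\le z$. By the product form, the lists are independent given the spine steps. List $j$ has length $n$ with probability $(1-|q_j|)|q_j|^n$, and its entries are i.i.d.\ with law proportional to $q_j$.

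A list with this law is obtained by drawing $\theta_j$, exponential with rate $1-|q_j|$, and reading from left to right a Poisson process of intensity $ds\,q_j(de)$ on an interval of length $\theta_j$. The final state of a block is determined by its spine. We may therefore generate the spines of all $B$ blocks first, then all the $\theta_j$, and then the excursions. Place the intervals end to end, with each spine step at the junction of the two intervals that it connects. Let $\G$ be generated by the spines and the $\theta_j$.
\end{proof}

An excursion may send several jobs to the same queue. The next lemma shows that this cannot help. It belongs to the family of directionally convex comparisons between cluster processes and Poisson processes \cite{BY}.

\begin{lemma}\label{lm:clusters}
Let jobs have positions in $[0,\Theta]$, and let a job at position $s$ join an initially empty queue at time $t(s)$, with $t$ nondecreasing. Suppose that jobs come in ordered clusters sharing one position, and are served in order of position and then of rank in the cluster. Let the clusters form a Poisson process whose intensity $\nu$ is finite and has no atoms in position. Assume that cluster sizes have a finite second moment, and that service times have bounded means given the cluster size. Then the expected total waiting time is at least that of the Poisson process of single jobs with the same mean measure.
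\end{lemma}
\begin{proof}
Let $F(S)$ be the total waiting time of a finite set $S$ of jobs. Fix a finite ordered set of potential jobs, and let $V_j(S)$ be the workload that job $j$ would find when the jobs of $S$ are present. If $S_j$ is its service time and $g_j$ the time to the next potential job, then
\[
V_{j+1}(S)=\big(V_j(S)+S_j\mathbf 1_{\{j\in S\}}-g_j\big)^+ .
\]
A nondecreasing convex function of a nondecreasing supermodular function is again nondecreasing and supermodular. So each $V_j$ has these properties. Products of nonnegative functions preserve them, and hence $F(S)=\sum_j\mathbf 1_{\{j\in S\}}V_j(S)$ is supermodular. For a cluster $C$ disjoint from $S$, this gives
\[
J(S,C):=F(S\cup C)-F(S)-\sum_{c\in C}\big(F(S\cup\{c\})-F(S)\big)\ge0 .
\]
Let $\nu_1$ be the mean measure of the jobs. For $0\le\theta\le1$, let $S(\theta)$ be the union of Poisson clusters of intensity $\theta\nu$ and independent Poisson single jobs of intensity $(1-\theta)\nu_1$. Condition on the numbers of clusters and of single jobs. The conditional mean of $F$ grows at most quadratically in these numbers, so the resulting series may be differentiated term by term. We obtain
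\[
\frac{d}{d\theta}\E F(S(\theta))=\int\E J(S(\theta),C)\,\nu(dC)\ge0 .\qedhere
\]
\end{proof}

Fix $\eta\in(0,1)$, $\bar y>0$ and $K$. Call an excursion \emph{short} if its total duration is at most $\eta^2$. Add the other excursions and their positions to $\G$. The short excursions are still a Poisson process given $\G$.

Delete every job that is not in a short excursion, and replace each remaining $Y_n$ by $Y_n\wedge\bar y$. Destinations and arrival times are left unchanged, so the total waiting time does not increase. A deleted job is either a spine step or lies in a block of duration greater than $\eta^2$. By Markov's inequality, the expected number of deleted jobs is at most
\begin{equation}\label{eq:deleted}
B\Big(M+\frac{\E\Gamma^2}{\lambda k\eta^2}\Big)\le B\ell\beta,\qquad
\beta:=\Big(1+\frac3{\lambda\eta^2}\Big)\sqrt{\frac Mk}.
\end{equation}

The arrival times still depend on the short excursions, and we now remove this dependence. Let $C(s)$ be the total duration of the short excursions at positions strictly less than $s$. Let $A(s)$ be that of all the other pieces at such positions. Put $c(s)=\E[C(s)\mid\G]$ and
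\[
t(s)=A(s)+(1+\eta)c(s),\qquad
\Delta(s)=\sup_{0\le s'\le s}\big\{C(s)-C(s')-(1+\eta)(c(s)-c(s'))\big\}.
\]
The function $t$ is nondecreasing and $\G$-measurable. For $0\le d\le\eta^2$ we have $e^{d/\eta}-1\le(1+\eta)d/\eta$. By the exponential formula for Poisson processes, the exponential of $1/\eta$ times the expression in braces is therefore a supermartingale, given $\G$, as $s'$ decreases from a fixed $s$. It follows that $\Pr(\Delta(s)>v\mid\G)\le e^{-v/\eta}$, and so $\E[\Delta(s)\mid\G]\le\eta$.

Define a \emph{virtual system} in which the remaining jobs keep their order, destinations and truncated service times, but a job at position $s$ arrives at time $t(s)$. Its true arrival time lies in $[A(s)+C(s),A(s)+C(s)+\eta^2]$. Thus the true time between jobs at positions $s'\le s$ is at most $t(s)-t(s')+\eta^2+\Delta(s)$. By \eqref{eq:lindley}, the virtual waiting time of a job at position $s$ exceeds its true waiting time by at most $\eta^2+\Delta(s)$. Now $\Delta(s)$ does not involve the excursion at $s$, and the expected number of jobs is at most $B\ell$. The Mecke formula therefore bounds the expected total excess by $2\eta B\ell$.

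Condition on $\G$ and consider queue $i$ in the virtual system. The jobs sent to it by one short excursion form a cluster. By Lemma \ref{lm:clusters}, we get a lower bound by replacing its input with a Poisson process of single jobs with the same mean measure. Reparametrize positions by cumulative intensity, so that they form a unit-rate Poisson process on an interval. The factors are i.i.d.\ and independent of positions and estimates. By Jensen's inequality, we may also replace each truncated estimate by its conditional mean $y_i(u)$ given the position $u$.

The queue is now fed as in Lemma \ref{lm:average}, with $\bullet=\sP$ and $\tau=t(\Theta)$. The number of jobs in the $B$ blocks is independent of the steps. Together with \eqref{eq:deleted}, this gives
\[
\E\tau\le\bar\tau:=\frac{(1+\eta)B\ell}{\lambda k},\qquad
\sum_i\E\int y_i\ge B\ell\,\big(\E(Y\wedge\bar y)-\bar y\beta\big)^+ .
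\]
By the same independence, if $\oW(\pi)<\infty$, the expected total waiting time of the original $B$ blocks is at most $B\ell(\oW(\pi)+o(1))$ as $B\to\infty$. Apply \eqref{eq:sum}, divide by $B\ell$, and let $B\to\infty$:
\[
\oW(\pi)\ge\frac1\lambda\Psi_K^{\sP}\bigg(\frac{\lambda\,(\E(Y\wedge\bar y)-\bar y\beta)^+}{1+\eta}\bigg)-2\eta .
\]
This holds for every $M$-state policy, and $\beta\to0$ when $M/k\to0$. Let $k\to\infty$, then $\eta\to0$, then $\bar y\to\infty$, and finally $K\to\infty$. By \eqref{eq:psi}, $\liminf_kw(k,M_k)\ge w^{\sP}$. Since $w(k,M_k)\le w(k,1)$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:above}}

\emph{Lower bound.} Take any policy and its first $n$ jobs. Condition on their arrival times, estimates and destinations, and truncate the estimates at $\bar y$. For $u\in(j-1,j]$, let $y_i(u)$ and $t_i(u)$ be the truncated estimate and arrival time of the $j$-th job sent to queue $i$. Then \eqref{eq:sum} applies with $\bullet=\sD$ and $\bar\tau=n/(\lambda k)$. Dividing by $n$ and letting $n\to\infty$ gives
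\[
\oW(\pi)\ge\lambda^{-1}\Psi_K^{\sD}\big(\lambda\E(Y\wedge\bar y)\big).
\]
Let $\bar y\to\infty$ and then $K\to\infty$ to obtain $w(k,\infty)\ge w^{\sD}$.

\medskip
\emph{Upper bound.} As in \cite{AGN,A20}, a first tier chooses a pool of queues and a second tier chooses a queue in the pool. To save memory, we advance all pools together.

Let there be finitely many pools $a$, each with a type $r(a)$. A \emph{round rule} is an automaton with $J$ states, not depending on $k$, that reads $(Y_n,U_n)$ and assigns job $n$ to a pool. It also divides the jobs into consecutive \emph{rounds}, returns to its initial state at the end of each round, and assigns at most $n_a$ jobs to pool $a$ in a round. Rounds are thus i.i.d.\ and of bounded length. Let $\ell$ now denote the mean length of a round, and let $\ell q_a$ be the mean number of jobs that it assigns to $a$.

We assume that the service times are bounded above by variables that are independent given the arrival times and the decisions of the rule. For a job in pool $a$, the conditional law of this bound is that of a fixed square-integrable variable $S_a$. Let $\omega(S,g)$ be the stationary mean waiting time of the D/GI/1 queue with service time $S$ and inter-arrival time $g$.

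\begin{lemma}\label{lm:rounds}
Let $g_a=\gamma_ah>\E S_a$, where $h>0$ and the $\gamma_a$ are positive integers. Assume that
\begin{equation}\label{eq:capacity}
\frac\lambda\ell\sum_{a:\,r(a)=r}n_ag_a<1\qquad\text{for every }r .
\end{equation}
Then, for all large $k$, there is a policy $\pi_k$ with at most $J\cdot\lcm_a(\gamma_a)\cdot\lceil\lambda hk/\ell\rceil$ states, and
\[
\limsup_{k\to\infty}\oW(\pi_k)\le\sum_aq_a\,\omega(S_a,g_a).
\]
\end{lemma}
\begin{proof}
Put $N=\lceil\lambda hk/\ell\rceil$ and $N_a=\gamma_aN$. Give pool $a$ an array of $n_a\times N_a$ queues of type $r(a)$. By \eqref{eq:capacity}, there are enough queues when $k$ is large. In round $j$, send the $l$-th job assigned to $a$ to queue $(l,\,j\bmod N_a)$ of that array. Place $l$ is determined by the state of the rule in both applications below, and we include this in the definition of a round rule. The policy then needs only that state and the value of $j$ modulo $N\lcm_a(\gamma_a)$.

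A queue of pool $a$ is eligible once every $N_a$ rounds, and then gets at most one job. Add a fictitious job with an independent service time $S_a$ whenever it gets none, and replace the actual service times by their bounds. Shorten each inter-arrival time to the total duration $A$ of the $N_a-1$ intervening rounds. These changes do not decrease waiting times, and they produce a GI/GI/1 queue. Let $\omega_{a,k}$ be its stationary mean waiting time. We have $\E A\to g_a$ and $\Var A=O(1/k)$. For $\E S_a<g<g_a$, write $S_a-A=(S_a-g)+(g-A)$. By \eqref{eq:kingman}, for large $k$,
\[
\omega_{a,k}\le\omega(S_a,g)+\frac{\Var A}{2(\E A-g)} .
\]
The function $\omega(S_a,\cdot)$ is finite and convex on $(\E S_a,\infty)$, hence continuous there. So $\limsup_k\omega_{a,k}\le\omega(S_a,g_a)$.

The waiting time in the GI/GI/1 queue at round $j$ has mean at most $\omega_{a,k}$ and is independent of the decisions made in that round. The expected total waiting time of a round is therefore at most $\ell\sum_aq_a\omega_{a,k}$. For $\eta>0$, the first $\lceil(1+\eta)n/\ell\rceil$ rounds contain the first $n$ jobs, except with probability exponentially small in $n$. The exceptional event is negligible by the Cauchy--Schwarz inequality, because $\sum_{j\le n}W_j$ has $L^2$ norm $O(n^2)$. Hence $\oW(\pi_k)\le\sum_aq_a\omega_{a,k}$.
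\end{proof}

Take $x$ as in Fact \ref{f:interior}, and $\eta\in(0,1/2)$ such that $x_r':=x_r/(1-2\eta)<\mu_r$ for all $r$. Take classes as in Fact \ref{f:classes}. The pools are the pairs $a=(r,j)$, and a job of class $j$ is assigned to $(r,j)$ with probability $x_r/\lambda$. Thus $S_a=Y^{(j)}Z_r$, where $Y^{(j)}$ has the law of $Y$ given class $j$. Choose rational numbers
\[
g_a\in\big[(1-\eta)m_j/x_r,\ m_j/x_r\big).
\]
They exceed $\E S_a$ and are integer multiples of a common $h$.

For an integer $B$, put $n_a=\lceil Bp_jx_r/\lambda\rceil$. The rule stores the number of jobs assigned to each pool in the current round, and ends the round as soon as some pool $a$ has $n_a$ jobs. Wald's identity gives $q_a=p_jx_r/\lambda$, and the law of large numbers gives $\ell/B\to1$ as $B\to\infty$. The left side of \eqref{eq:capacity} thus tends to $\sum_jp_jx_rg_{(r,j)}<1$. Fix $B$ so large that \eqref{eq:capacity} holds.

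Since
\[
S_a-g_a\le\Big(m_jZ_r-\frac{m_j}{x_r'}\Big)+\Big((Y^{(j)}-m_j)Z_r-\frac{\eta m_j}{x_r}\Big),
\]
inequality \eqref{eq:kingman} gives
\[
\omega(S_a,g_a)\le\frac{m_j}{x_r'}L_r^{\sD}(x_r')+\frac{x_rv_j\,\E Z_r^2}{2\eta m_j}.
\]
Lemma \ref{lm:rounds} now provides policies with $O(k)$ states whose cost has upper limit at most
\[
\frac1\lambda\sum_r\Big(L_r^{\sD}(x_r')+\frac{\kappa\,x_r^2\,\E Z_r^2}{2\eta}\Big).
\]
If $M_k/k\to\infty$, these policies are available for all large $k$. Let $\kappa\to0$, then $\eta\to0$, and optimize over $x$. This gives $\limsup_kw(k,M_k)\le w^{\sD}$. \qed

\subsection{Proof of Theorem \ref{th:unbounded}}\label{sec:unbounded}

We begin with notation that is also used in the next subsection. Fix an $M$-state policy in Case \ref{c:known}, and let $\nu=\rho k$ be the arrival rate. Put $G_n=\inf\{j\ge1:I_{n+j}=I_n\}$. When $G_n<\infty$, call $n'=n+G_n$ the \emph{successor} of job $n$. The map $n\mapsto n'$ is injective, and
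\begin{equation}\label{eq:successor}
W_{n'}\ge\big(Y_n-(t_{n'}-t_n)\big)^+ .
\end{equation}
Write $\Pr_s$ for the law of the steps when $X_0=s$, and let $H_i=\inf\{n\ge1:I_n=i\}$.

The laws of $X_n$ have a Ces\`aro limit, which is a stationary law. It defines a stationary sequence of steps indexed by $\mathbb{Z}$, with natural filtration $(\F_n)$. Consider an event determined by a step and those that follow it. Its stationary probability is the Ces\`aro limit of the probabilities of its translates in the original system. Waiting times will always refer to the original system, and probabilities of such events to the stationary sequence.

Sufficiency in Theorem \ref{th:unbounded} follows from Theorem \ref{th:above}. For necessity, suppose that along a subsequence there are policies with at most $\alpha k$ states and with $\oW\to0$. For fixed $y>0$, we have $t_{n+\lfloor y\nu\rfloor}-t_n\le3y/2$ with probability $1-o(1)$. Hence \eqref{eq:successor} gives
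\begin{equation}\label{eq:collision}
\Pr(Y_1>2y,\ G_1\le y\nu)\le2\oW/y+o(1)\longrightarrow0 .
\end{equation}

Let $\tau=\inf\{n\ge1:X_n=X_0\}$. We first show that $\tau$ is often of order $k$. Choose $y$ with $\Pr(Y>2y)\ge3/4$. Put $a=\lfloor y\nu/2\rfloor$ and $u_i(s)=\Pr_s(H_i\le a)$. By the strong Markov property at $\tau$,
\begin{equation}\label{eq:return}
\E\big[u_{I_1}(X_0);\ \tau\le a,\ Y_1>2y\big]\le\Pr(Y_1>2y,\ G_1\le2a)\longrightarrow0 .
\end{equation}
Fix $\theta>0$, and let $\sigma_i$ be the first $n\ge0$ with $u_i(X_n)\le\theta$. With probability at most $\theta$, this time is finite and queue $i$ gets a job with index in $(\sigma_i,\sigma_i+a]$. Consider the jobs $n\in[1,a]$ with $Y_n>2y$ and $u_{I_n}(X_{n-1})\le\theta$. Those with $G_n>a$ go to distinct queues, each of which satisfies the event just described. The others have expected number $o(k)$ by \eqref{eq:collision}. Thus
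\[
a\Pr\big(Y_1>2y,\ u_{I_1}(X_0)\le\theta\big)\le\theta k+o(k).
\]
Since $\theta$ is arbitrary, this and \eqref{eq:return} give $\Pr(\tau\le a,\ Y_1>2y)\to0$. So $\Pr(\tau\le a)\le1/4+o(1)$. Kac's formula gives $\E\tau\le\alpha k$. With $b=\lceil4\alpha k\rceil$, we conclude that
\[
\Pr(a<\tau\le b)\ge\tfrac12-o(1).
\]

Now fix $y'$ such that $y'\nu\ge2b$ for all large $k$, and call a job \emph{large} if its size exceeds $2y'$. Since $Y$ is unbounded, this has probability $p>0$. Let $N$ be the number of large jobs $n\in[1,b]$ with $G_n\le2b$. By \eqref{eq:collision}, $\E N=o(k)$.

For $j=1,2$, let $Q_j$ be the set of queues that get a large job during the $j$-th excursion from $X_0$. Set $Q_j=\emptyset$ if that excursion has more than $b$ steps. Then $|Q_1\cap Q_2|\le N$. On $\{a<\tau\le b\}$, the size of $Q_1$ is at least the number of large jobs in $[1,a]$ minus $N$. By the law of large numbers, $\E|Q_1|\ge pa/2-o(k)$. The sets $Q_1$ and $Q_2$ are i.i.d.\ given $X_0$, so
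\[
\E N\ge\E|Q_1\cap Q_2|=\E\sum_i\Pr(i\in Q_1\mid X_0)^2\ge\frac{(\E|Q_1|)^2}k .
\]
The right side is at least a positive multiple of $k$, a contradiction. \qed

\subsection{Proof of Theorem \ref{th:bounded}}

\emph{Proof of i).} We construct a round rule with $2^{O(1/(1-\rho))}$ states. Note that $y_1\ge1$. Let $m=2^d$ satisfy
\[
\frac{5y_1}{1-\rho}\le m<\frac{10y_1}{1-\rho}.
\]
Write $Y=F^{-1}(V)$, where $F^{-1}$ is the quantile function and $V$ is uniform on $[0,1]$. The dispatcher computes $V$ from $Y$, using $U$ at the atoms.

The pools are the dyadic subintervals of $[0,1]$ of length at least $1/m$. They form a binary tree with fewer than $2m$ nodes, in which a node of \emph{height} $l$ has length $2^l/m$. Pool $a$ will get only jobs with $V\in a$. So we take $S_a$ to be the constant value of $F^{-1}$ at the right end of $a$.

Let $c_a$ count the jobs of the current round that have reached node $a$, and put $\beta_l=(1-4^{-l})/2$. Each job starts at the root. When it reaches a node $a$, the counter $c_a$ is incremented. If $a$ is a leaf, the job is assigned to $a$. If $a$ has height $l\ge1$, let $b$ be the child containing $V$. The job moves to $b$ if $c_b<\lfloor\beta_lc_a\rfloor$, and is assigned to $a$ otherwise. This is a token bucket on each edge of the tree. For each child $b$ of each such $a$, define
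\[
e_b=\lfloor\beta_lc_a\rfloor-c_b\ge0,\qquad\text{and put}\qquad \Xi=\prod_{b\ne\text{root}}(1+e_b).
\]
Let $B=2^{29m}$ and $\Lambda=2^{25m}$. A round ends after $B$ jobs, or immediately after a job that leaves $\Xi>\Lambda$.

\emph{Number of states.} The root counter and the vector $(e_b)$ determine all counters, and hence the number of jobs assigned to each pool. The number of vectors with $\Xi\le\Lambda$ is at most
\[
\Lambda^2\sum_{(e_b)}\Xi^{-2}\le\Lambda^2(\pi^2/6)^{2m}\le2^{52m}.
\]
Thus $J\le2^{81m}$.

\emph{Length of a round.} Run the procedure for $n$ jobs without ending the round. Whether a job reaches node $a$ does not depend on the digit of $V$ that selects a child of $a$. We may therefore give each internal node an independent sequence of fair digits, read in turn by the jobs that reach it. The counter $c_a$ depends only on the sequences of the strict ancestors of $a$.

For a child $b$ of a node of height $l$, the $j$-th digit read at the parent updates $e_b$ to
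\[
\big(e_b+\lfloor\beta_lj\rfloor-\lfloor\beta_l(j-1)\rfloor-\mathbf 1_{\{\text{the digit selects }b\}}\big)^+ .
\]
After any fixed number of digits, $e_b$ is thus stochastically at most $1+\zeta$, where $\zeta$ is the maximum of a random walk with equally likely increments $-4^{-l}/2\pm1/2$. Since $\cosh x\le e^{x^2/2}$, the exponential supermartingale gives $\Pr(\zeta>v)\le\exp(-4^{1-l}v)$. Hence
\[
\|1+e_b\|_4\le2+24^{1/4}\,4^{l-1}\le2\cdot4^l .
\]
By the Cauchy--Schwarz inequality, the two children of $a$ contribute to $\Xi^2$ a factor whose conditional mean is at most $(2\cdot4^l)^4$, given the sequences at greater heights. Integrating out the sequences from height $1$ upwards,
\[
\E\,\Xi^2\le\prod_{l=1}^d(2\cdot4^l)^{4m2^{-l}}\le2^{20m}.
\]
A round therefore ends early with probability at most $B\,2^{20m}/\Lambda^2=2^{-m}$. In particular, $\ell\ge B(1-1/m)$.

\emph{Capacity.} A job increases each $e_b$ by at most one, so $e_b\le\Lambda$ after every job of a round. Put $\phi_l=\prod_{j=l+1}^d\beta_j$. A node $a$ of height $l$ has $c_a\le\phi_lB$. If its children are $b$ and $b'$, the number of jobs assigned to it is
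\[
c_a-2\lfloor\beta_lc_a\rfloor+e_b+e_{b'}\le4^{-l}\phi_lB+2+2\Lambda .
\]
For all nodes, including leaves, we may thus take $n_a=\lfloor4^{-l}\phi_lB+5\Lambda\rfloor$.

The weights $\chi_l=m2^{-l}\cdot4^{-l}\phi_l=4^{-l}\prod_{j=l+1}^d(1-4^{-j})$, for $0\le l\le d$, sum to one and satisfy $\chi_l\le4^{-l}$. The average of $S_a$ over the nodes of height $l$ is an upper Riemann sum of $F^{-1}$, so it is at most $1+y_12^l/m$. Put $h=y_1/m$ and $\gamma_a=\lfloor S_a/h\rfloor+1\le m+1$. Then $S_a<g_a\le S_a+h\le2y_1$, and
\[
\sum_an_ag_a\le B\sum_l\chi_l\Big(1+\frac{y_12^l}m+h\Big)+20my_1\Lambda\le B\Big(1+\frac{4y_1}m\Big).
\]
Our choice of $m$ gives $\rho(1+4y_1/m)<1-1/m$, so \eqref{eq:capacity} holds.

Every $\omega(S_a,g_a)$ is zero, and $\lcm(1,\dots,m+1)\le3^{m+1}$ by \cite{Hanson}. Lemma \ref{lm:rounds} gives policies with $\oW\to0$ and at most $2^{81m}3^{m+1}k\le2^{84m}k$ states. This proves i).

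\medskip
\emph{Proof of ii).} We use the notation of Section \ref{sec:unbounded}. Take an $M$-state policy with $\oW\le\varepsilon$, and put
\[
\delta=576\,\varepsilon,\qquad D=\lfloor\delta\nu\rfloor,\qquad K=\lfloor2^{-18}/(\delta f)\rfloor .
\]
Choose $\varepsilon_0$ small enough that $\rho\ge1/2$, $\delta\le y_0/8$ and $K\ge1$.

\emph{Step 1: most queues are reused at about the time they become free.} In the original system, all but at most $k$ of the first $N$ jobs have their successor among those $N$ jobs. Sum over the jobs that do, and use $|x|=x+2(-x)^+$ together with \eqref{eq:successor}:
\[
\sum|t_{n'}-t_n-Y_n|\le kt_N-\sum_{n\le N}Y_n+ky_1+2\sum_{n\le N}W_n .
\]
The expectation of the right side, divided by $N$, has upper limit at most $1/\rho-1+2\varepsilon\le4\varepsilon$. So, apart from a long-run expected fraction at most $8\varepsilon/\delta=1/72$, jobs have a successor and satisfy $|t_{n'}-t_n-Y_n|\le\delta/2$.

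By Kolmogorov's inequality, with probability $1-o(1)$ we have $|t_{n+j}-t_n-j/\nu|\le\delta/2$ for all $j\le\lceil2y_1\nu\rceil$. When both bounds hold, $G_n$ lies in this range and
\[
|G_n/\nu-Y_n|\le\delta .
\]
Call job $n$ \emph{punctual} if the last inequality holds. For large $k$, the stationary probability of being punctual is at least $1-1/64$. From now on we work with the stationary sequence.

\emph{Step 2: the state predicts these reuse times.} For a state $s$ and a queue $i$, let $u_i(s)=\Pr_s(H_i\le y_0\nu/2)$. Let $d_i(s)\in(0,\infty]$ be a median of $H_i/\nu$ under $\Pr_s$.

Call job $n$ \emph{reliable} if $\Pr(n\text{ is punctual}\mid\F_l)\ge3/4$ for every $l\ge n$. By Doob's inequality, this has probability at least $15/16$. Punctuality is decided after boundedly many steps, so a reliable job is almost surely punctual and has $G_n>D$. If $n$ is reliable, $I_n=i$, $Y_n=y$ and $n\le l<n'$, then the Markov property gives
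\begin{equation}\label{eq:predict}
\Pr\nolimits_{X_l}\Big(\Big|\frac{l-n+H_i}\nu-y\Big|\le\delta\Big)\ge\frac34 .
\end{equation}
For $l\le n+D$, the event in \eqref{eq:predict} implies $|H_i/\nu-y|\le2\delta$, and so $H_i>y_0\nu/2$. For $l\ge n'-D$, it implies $H_i\le n'-l+2\delta\nu\le y_0\nu/2$, by punctuality.

Call a job \emph{good} if it is reliable and is the successor of a reliable job. By stationarity and injectivity of the successor map, these two properties have the same probability. So a job is good with probability at least $7/8$. A good job $j$ with $I_j=i$ satisfies
\begin{equation}\label{eq:good}
\begin{aligned}
&u_i(X_l)\ge\tfrac34&&\text{for }j-D\le l<j,\\
&u_i(X_l)\le\tfrac14\ \text{ and }\ |d_i(X_l)-Y_j|\le2\delta\qquad&&\text{for }j\le l\le j+D .
\end{aligned}
\end{equation}

\emph{Step 3: two states give a short list of the queues used between them.} Define
\[
Q(s,s')=\{i:\ u_i(s)\ge\tfrac34,\ u_i(s')\le\tfrac14\}.
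\]
If $0<n-l\le D$, the good jobs in $(l,n]$ go to distinct queues. By \eqref{eq:good}, all these queues belong to $Q(X_l,X_n)$.

On the other hand, $u_i(s)\le\Pr_s(H_i\le K)+\E_su_i(X_K)$. Stationarity then gives
\[
\E\big(u_i(X_0)-u_i(X_K)\big)^2=2\,\E\big[u_i(X_0)\big(u_i(X_0)-u_i(X_K)\big)\big]\le2\Pr(H_i\le K).
\]
Since $\sum_i\Pr(H_i\le K)\le K$, it follows that $\E|Q(X_0,X_K)|\le8K$.

Call an index $n$ \emph{typical} if
\begin{itemize}
\item[(a)] for every $j\ge1$, at least half of the jobs in $(n-j,n]$ are good, and
\item[(b)] $|Q(X_{n-K},X_n)|\le32K$.
\end{itemize}
By the maximal ergodic inequality, (a) fails with probability at most $1/4$. By Markov's inequality, so does (b). Thus $n$ is typical with probability at least $1/2$.

\emph{Step 4: a given state is rarely visited at a typical index.} Fix a state $s$. Let $\sigma$ be the first $l\in[0,D]$ with $|Q(X_l,s)|\le32K$, and $\sigma=\infty$ if there is none. This is a stopping time.

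Suppose that $n\in[K,D]$ is typical and $X_n=s$. By (b), $\sigma\le n-K$. By (a) and Step 3, $(n-\sigma)/2\le|Q(X_\sigma,s)|\le32K$. Therefore
\[
K\le n-\sigma\le64K ,
\]
and there are at most $64K$ such indices $n$. If there is one, then by (a) and \eqref{eq:good} at least $K/2$ of the sizes $Y_{\sigma+1},\dots,Y_{\sigma+64K}$ lie in
\[
\mathcal S=\bigcup_{i\in Q(X_\sigma,s)}\{y\in\mathbb R:\ |y-d_i(s)|\le2\delta\}.
\]
The set $\mathcal S$ is $\F_\sigma$-measurable and has Lebesgue measure at most $128K\delta$. Given $\F_\sigma$, the sizes after $\sigma$ are i.i.d.\ copies of $Y$. A binomial variable with mean $\mu$ is at least $v$ with probability at most $(e\mu/v)^v$. The probability that such an index $n$ exists is therefore at most
\[
\big(e\,2^{14}K\delta f\big)^{K/2}\le(e/16)^{K/2}\le2^{-K}.
\]

Now count the typical indices in $[K,D]$ according to the state visited, and take expectations:
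\[
\frac{D-K+1}2\le M\cdot64K\,2^{-K}.
\]
For large $k$ we have $D-K+1\ge\delta k/4$, and so
\[
M\ge k\,\frac{\delta\,2^K}{512K}.
\]
Here $K$ is the integer part of a positive constant times $1/\varepsilon$, and $\log_2(512K/\delta)=O(\log(1/\varepsilon))$. After decreasing $\varepsilon_0$ if necessary, we get $M>k\,2^{c/\varepsilon}$ for some $c>0$. This proves ii). \qed

\section{Conclusions}\label{sec:concl}

For Poisson arrivals and size estimates with independent multiplicative errors, the optimal delay of a large system of non-observable queues takes only two values outside the window $M\asymp k$. Below the window it is the M/GI/1 value $w^{\sP}$, and above it the D/GI/1 value $w^{\sD}$. For identical queues with known sizes, we have also found which size distributions allow zero waiting inside the window. For bounded densities on a compact subinterval of $(0,\infty)$, the cost is of order $1/(1-\rho)$ additional bits.

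We have not determined the curve that joins $w^{\sP}$ to $w^{\sD}$ when $M=\alpha k$, nor the best constant in Theorem \ref{th:bounded}. Estimates whose errors are not multiplicative are also left open, since Lemma \ref{lm:average} does not cover them.

\end{document}
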